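# Quicksort under Partial Information: At Most Twice the Information Bound in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting under partial information is the problem of identifying an unknown linear extension of a given partial order $P$ on $n$ elements. If $P$ has $\ell(P)$ linear extensions, then $\log_2 \ell(P)$ comparisons are necessary on average. The algorithms known to match this bound up to a constant factor were designed for the purpose. This work asks how ordinary randomized Quicksort performs if it merely skips the comparisons whose outcomes follow by transitivity. We show that for every poset and every linear extension fixed in advance, its expected number of comparisons is at most $2\log_2\ell(P)$. The expectation is also at most $2\ln\ell(P)+2\gamma n$, where $\gamma$ is Euler's constant, and neither constant in the latter bound can be lowered. In addition, we show that binary insertion in random order makes at most $\log_2\ell(P)+1.09n$ expected comparisons in near-linear expected time. For randomized algorithms, this improves Fredman's bound of $\log_2\ell(P)+2n$.

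## 1 Introduction

A partially ordered set, or *poset*, records what is known about the order of some elements. Its *linear extensions* are the complete orders that remain possible. Counting them is closely related to finding a hidden one by comparisons. Brightwell and Winkler (1991) estimate their number $\ell(P)$ by simulating a sorting algorithm on the poset $P$. A comparison whose outcome is already implied is looked up for free, and every other comparison adds a factor to a telescopic product. Talvitie et al. (2018) choose Quicksort for this role, because each pivot decomposes the poset. Their bound charges for $O(n\log n)$ comparisons on $n$ elements, however many are looked up. This paper asks how many comparisons Quicksort has left to make after the look-ups.

No algorithm can average fewer than $\log_2\ell(P)$ comparisons. Fredman (1976) showed, by an inefficient algorithm, that $\log_2\ell(P)+2n$ suffice. Kahn and Saks (1984) obtained $O(\log\ell(P))$ by proving that some comparison always splits the linear extensions fairly evenly. The refinement by Brightwell, Felsner, and Trotter (1995) gives about $2.14\log_2\ell(P)$, and was slightly improved by Aires et al. (2026). A recent preprint (arXiv:2612.27594) announces a strengthening of the 1/3–2/3 conjecture, which would bring the factor down to about $1.71$. These methods select each comparison using exact or approximate counts of linear extensions.

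Algorithms that avoid counting have had much larger constants. Kahn and Kim (1995) use graph entropy and the ellipsoid method. Cardinal et al. (2013) prove the factor $9.82$ for that algorithm. They also give $O(n^{2.5})$-time algorithms that make $15.09\log_2\ell(P)$ and $(1+\epsilon)\log_2\ell(P)+O_\epsilon(n)$ comparisons. Optimal running time with $O(\log\ell(P))$ comparisons has since been achieved using working-set heaps or finger search (Haeupler et al. 2024; van der Hoog, Rotenberg, and Rutschmann 2025; see also Rutschmann 2026). For Quicksort, Wild (2018) proves an entropy bound for inputs with many equal keys, and Iliopoulos (2015) discusses partially ordered inputs. We know of no earlier bound for Quicksort in terms of $\ell(P)$ that holds for all posets.

In this work we analyze two elementary randomized algorithms, assuming that the hidden order is fixed before their random choices. First, we show that Quicksort with look-ups makes at most $2\log_2\ell(P)$ expected comparisons on every poset. For a uniformly random hidden order its expected cost is $2\ln\ell(P)+O(n)$, which extends the classical $2n\ln n+O(n)$ to all posets. Second, we show that binary insertion in random order makes at most
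$$\min\{\,2\log_2\ell(P),\ \log_2\ell(P)+1.09n\,\}$$
expected comparisons. Both algorithms run in near-linear expected time and use no counts or entropies.

Our factor 2 is below the factor 2.14, but it does not reach 1.71. Our additive bound is below Fredman's, and it is below $1.71\log_2\ell(P)$ whenever $\log_2\ell(P)>1.54n$. The earlier bounds are deterministic, whereas ours hold in expectation.

Section 2 fixes the notation. Section 3 proves the inequality behind our upper bounds. Sections 4 and 5 apply it to Quicksort and to binary insertion. Section 6 examines tightness, and Section 7 returns to counting.

## 2 Preliminaries

Let $P=(A,\prec)$ be a poset with $n\ge2$ elements, given as a directed acyclic graph with $m$ arcs whose transitive closure is $\prec$. If $x\prec y$, then $x$ is a *predecessor* of $y$ and $y$ is a *successor* of $x$. An *antichain* is a set of pairwise incomparable elements. For $B\subseteq A$, we write $\ell(B)$ for the number of linear extensions of the poset induced on $B$, with $\ell(\emptyset)=1$. We write $\min B$ for its set of minimal elements and $B-x$ for $B\setminus\{x\}$.

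The hidden linear extension is denoted by $L$ and its order relation by $<$. For $x<y$, the *interval* $[x,y]$ consists of $x$, $y$, and the elements between them in $L$. A *comparison* asks whether $x<y$. A *look-up* deduces the answer by transitivity from $P$ and the earlier comparisons, and is not counted. Unless stated otherwise, $L$ is arbitrary but fixed in advance.

Let $H_j=1+1/2+\dots+1/j$ and $H_0=0$. For every integer $b\ge1$,
$$H_{b-1}\le\log_2 b\qquad\text{and}\qquad H_{b-1}\le\ln b+\gamma. \tag{1}$$
The first inequality follows by summing $1/j\le\log_2(1+1/j)$. The second holds because $H_{b-1}-\ln b$ increases to $\gamma$.

### A Reduction Rule for Antichains

Classifying linear extensions by their first element gives, for nonempty $B$,
$$\ell(B)=\sum_{z\in\min B}\ell(B-z). \tag{2}$$
For an arbitrary antichain $K\subseteq B$, an inequality remains (Edelman, Hibi, and Stanley 1989; see also Sidorenko 1991):
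$$\sum_{x\in K}\ell(B-x)\le\ell(B). \tag{3}$$

We include a proof by induction on $|B|$. The case $|B|\le1$ is immediate. Otherwise, by (2), the left side is the sum of $\ell(B-x-y)$ over all pairs with $x\in K$ and $y\in\min(B-x)$. If $y\in\min B$, assign the pair to $y$. If not, then $x$ is the only predecessor of $y$ in $B$. In that case $x\in\min B$, and we assign the pair to $x$.

Fix $z\in\min B$ and consider its partners in the pairs assigned to it. They are the elements of $K-z$ and, if $z\in K$, also the elements whose only predecessor in $B$ is $z$. An element of the second kind is minimal in $B-z$. It neither belongs to $K$ nor precedes an element of $K$, since $K$ is an antichain containing $z$. Thus the partners are distinct and form an antichain in $B-z$. By induction, the terms assigned to $z$ sum to at most $\ell(B-z)$. Summing over $z$ and applying (2) proves (3).

## 3 Windows in Random Order

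Let $x\in B\subseteq A$. List $B$ in the hidden order as $z_1<\dots<z_s$, and suppose that $x=z_i$. Let $z_h$ be the last predecessor of $x$ in the list and $z_j$ its first successor. Take $h=0$ if there is no predecessor and $j=s+1$ if there is no successor. Define
$$a(x,B)=i-h,\qquad b(x,B)=j-i.$$
The elements other than $x$ at positions strictly between $h$ and $j$ form the *window* of $x$. They are all incomparable with $x$. Of them, $a(x,B)-1$ lie before $x$ and $b(x,B)-1$ lie after it.

A lemma of van der Hoog, Rotenberg, and Rutschmann (2025), in the form given by Haeupler et al. (2024), implies that $\prod_x b(x,A)\le e^n\ell(P)$. We show that the factor $e^n$ disappears if the elements arrive in random order and each window is measured on arrival. The argument is a backwards analysis in the sense of Seidel (1993).

**Deleting One Element.** For $r=1,\dots,s$, let $K_r$ be the antichain of $\prec$-maximal elements of $\{z_1,\dots,z_r\}$. The element $z_i$ belongs to $K_r$ exactly when $i\le r<i+b(z_i,B)$. Summing (3) over these $s$ antichains therefore gives
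$$\frac1{|B|}\sum_{x\in B}b(x,B)\,\ell(B-x)\le\ell(B). \tag{4}$$
Reversing both $P$ and $L$ gives the same inequality for $a$. Hence it also holds for $c=\lambda a+(1-\lambda)b$, for any fixed $\lambda\in[0,1]$.

**Deleting All Elements.** Let $x_1,\dots,x_n$ be a uniformly random permutation of $A$, which we call the *shuffle*. The word *earlier* will always refer to the shuffle. Put
$$B_i=\{x_1,\dots,x_i\},\qquad a_i=a(x_i,B_i),\qquad b_i=b(x_i,B_i).$$
We claim that $\mathrm E\prod_i c(x_i,B_i)\le\ell(A)$, and use induction on $|A|$. For a single element both sides are 1. In general, condition on $x_n=x$. The last factor is then $c(x,A)$, and $x_1,\dots,x_{n-1}$ is a uniform shuffle of $A-x$. By induction and (4),
$$\mathrm E\prod_{i=1}^n c(x_i,B_i)\le\frac1n\sum_{x\in A}c(x,A)\,\ell(A-x)\le\ell(A).$$
Together with Jensen's inequality, this proves the following.

**Proposition 1.** *For every poset $P$, linear extension $L$, and $\lambda\in[0,1]$,*
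$$\mathrm E\prod_{i=1}^n\big(\lambda a_i+(1-\lambda)b_i\big)\le\ell(P)
\qquad\text{and}\qquad
\mathrm E\sum_{i=1}^n\ln\big(\lambda a_i+(1-\lambda)b_i\big)\le\ln\ell(P).$$

## 4 Quicksort with Look-ups

We consider the following form of Quicksort (Hoare 1962). It is first called on the shuffle, and it returns at once on a list of fewer than two elements.

1. Take the first element $p$ of the list as the pivot.
2. Scan the other elements in list order. For each element $x$, look up its relation to $p$ if possible. Otherwise compare $x$ with $p$.
3. Recurse on the elements below $p$ and on those above $p$, keeping both lists in shuffle order.

Let $C$ denote the number of comparisons made.

### The Upper Bound

**Which Pairs Are Compared.** The set $S$ handled by a call is an interval of $L$. A sequence of known relations leading from one element of $S$ to another increases in $L$, so it stays in $S$. Every comparison made before the call involves a pivot outside $S$. Thus the look-ups of the call depend only on $P$ and on the comparisons of the current scan.

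We claim that for $x<p$, the element $x$ is compared with the pivot $p$ if and only if

- (i) $p$ is the earliest element of $[x,p]$, and
- (ii) no successor of $x$ in $[x,p]$ is earlier than $x$.

The elements of $[x,p]$ share a list until the earliest of them becomes the pivot. Hence (i) says exactly that $x$ is scanned against $p$.

Assume (i). If a successor $y\in[x,p]$ of $x$ is earlier than $x$, then either $y=p$ or $y<p$ is already known when $x$ is scanned. So $x<p$ is looked up.

Conversely, suppose that $x<p$ is looked up. The sequence of relations that implies it meets $p$ only at its end, so all its steps except possibly the last belong to $P$. Either $x\prec p$, or $x\prec y$ for a previously scanned $y<p$. In both cases (ii) fails. This proves the claim. The case $x>p$ is symmetric.

**The Expected Cost.** Condition on $B_i$ and $x_i$. By (i) and (ii), the pivots above $x_i$ with which it is compared lie among the $b_i-1$ elements of its window that follow it. The $j$th of these is such a pivot exactly when it is the earliest of the first $j$. Elements outside $B_i$ play no role, as they are later than $x_i$. The shuffle of $B_{i-1}$ is still uniform, so this event has probability $1/j$. Adding the two directions gives the identity
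$$\mathrm E\,C=\sum_{i=1}^n\mathrm E\big(H_{a_i-1}+H_{b_i-1}\big). \tag{5}$$
We bound each term by (1) and apply Proposition 1 with $\lambda=1$ and $\lambda=0$. The first inequality of (1) gives $\mathrm E\,C\le2\log_2\ell(P)$. The second gives $\mathrm E\,C\le2\ln\ell(P)+2\gamma n$.

**Implementing the Look-ups.** The transitive closure need not be computed. A call keeps the subgraph of the input graph induced by its set $S$, which contains all directed paths between elements of $S$. It first labels the predecessors of $p$ as low and the successors as high.

After an outcome $x<p$, a backward search labels $x$ and its predecessors as low, stopping at vertices that are already labeled. The other outcome is symmetric. An element can be looked up exactly when it is labeled.

A call thus takes time linear in the size of its subgraph. The recursion tree is that of ordinary Quicksort, so each vertex takes part in $O(\log n)$ calls in expectation. Charging each arc to its tail, we obtain our main result.

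**Proposition 2.** *For every poset $P$ and every linear extension fixed in advance, Quicksort with look-ups runs in $O((n+m)\log n)$ expected time and satisfies*
$$\mathrm E\,C\le\min\{\,2\log_2\ell(P),\ \ 2\ln\ell(P)+2\gamma n\,\}.$$

### The Lower Bound

We next show that, on average over $L$, the term $2\ln\ell(P)$ is accurate to within $O(n)$ for every poset. Let $C^\uparrow$ count the comparisons in which the pivot is the larger element.

**Distances in the Full Order.** Fix $L$ and an element $x$. Let $u_1<\dots<u_N$ be the elements after $x$. Let $r_j$ be one plus the number of successors of $x$ among $u_1,\dots,u_j$. If $u_j$ is incomparable with $x$, then
$$\Pr(x\text{ is compared with the pivot }u_j)=\frac1{(j+1)\,r_j}. \tag{6}$$
Indeed, (i) has probability $1/(j+1)$. Given (i), the other elements of the interval are in uniform order, so (ii) has probability $1/r_j$.

Let $d(x)$ be the distance in $L$ from $x$ to the nearest successor that is earlier than $x$. If there is none, let it be the distance to position $n+1$. For $j\le N$ we have $\Pr(d(x)>j)=1/r_j$, and so
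$$\mathrm E\,H_{d(x)-1}=\sum_{j\le N}\frac1{j\,r_j}.$$
This exceeds the sum of the probabilities (6) by
$$\sum_{j\le N}\frac1{j(j+1)r_j}+\sum_{j:\,x\prec u_j}\frac1{(j+1)r_j}\le1+\sum_{r\ge2}\frac1{r^2}=\frac{\pi^2}6 .$$
Here we used that $j+1\ge r_j$, and that $r_j$ takes distinct values, each at least 2, at the successors. Summing over $x$ gives
$$\sum_{x\in A}\mathrm E\,H_{d(x)-1}\le\mathrm E\,C^\uparrow+\frac{\pi^2}6\,n. \tag{7}$$

**An Entropy Argument.** Now fix the shuffle and let $L$ be uniformly random. The sequence $b_1,\dots,b_n$ determines $L$, because $b_i$ specifies where $x_i$ goes in the sorted list of $B_{i-1}$. By comparison with the geometric distribution, a positive integer random variable with mean $\mu$ has entropy at most $1+\ln\mu$ nats. Since $b_i\le d(x_i)$, subadditivity of entropy gives
$$\ln\ell(P)\le n+\sum_{x\in A}\ln\mathrm E\,d(x). \tag{8}$$

To connect (7) and (8), we use the inequality of Berwald (1947). Let $f\ge0$ be concave on a convex body in $\mathbb R^n$, and let $X$ be uniform on the body. The inequality states that
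$$\Big(\prod_{j=1}^n(1+t/j)\cdot\mathrm E\,f(X)^t\Big)^{1/t}$$
is nonincreasing in $t>0$. Comparing $t=1$ with $t\to0$ yields
$$\ln\big((n+1)\,\mathrm E f(X)\big)\le H_n+\mathrm E\ln f(X). \tag{9}$$

Take the order polytope $\{X\in[0,1]^A: X_u\le X_v\text{ whenever }u\prec v\}$ (Stanley 1986). The order of the coordinates of a uniform point is a uniform linear extension $L$. Independently of $L$, the sorted coordinates are distributed as the order statistics of $n$ independent uniform variables. Define
$$f(X)=\min\big(\{1\}\cup\{X_y: x\prec y,\ y\text{ is earlier than }x\}\big)-X_x .$$
This function is concave and nonnegative on the polytope.

Given $L$, the value $f(X)$ has the beta distribution with parameters $d(x)$ and $n+1-d(x)$. Its mean is $d(x)/(n+1)$, and the mean of its logarithm is $H_{d(x)-1}-H_n$. Cardinal, Joret, and Roland (2019) use this relation between spacings and harmonic numbers for quantum lower bounds.

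Inequality (9) now reads $\ln\mathrm E\,d(x)\le\mathrm E\,H_{d(x)-1}$. Substitute this into (8), average over the shuffle, and apply (7) averaged over $L$. The result is
$$\ln\ell(P)\le\mathrm E\,C^\uparrow+(1+\pi^2/6)\,n.$$
The same bound holds for the comparisons in the other direction. Since $2+\pi^2/3<5.3$, we have the following.

**Proposition 3.** *For every poset $P$, if the hidden linear extension is uniformly random, then Quicksort with look-ups satisfies*
$$2\ln\ell(P)-5.3n\le\mathrm E\,C\le2\ln\ell(P)+2\gamma n.$$

## 5 Binary Insertion in Random Order

Identity (5) shows that Quicksort in effect locates each element within its window by a search with random pivots. It is natural to use binary search instead. For $i=1,\dots,n$, we insert $x_i$ into the sorted list of $B_{i-1}$, searching only between its last predecessor and its first successor. There are $w_i=a_i+b_i-1$ possible slots. In this section $C$ denotes the number of comparisons made by this algorithm.

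**The Search.** If there is only one slot, no comparison is needed. For $w\ge2$ slots, write $w=2^k+j$ with $0\le j<2^k$, so that $2j\le w-1$. Draw $U$ uniformly from $\{0,\dots,w-2\}$. Mark the $t$th of the $w-1$ window elements if
$$(U+tj)\bmod(w-1)<j.$$
The number of marks among the first $t$ elements is $\lfloor(U+tj)/(w-1)\rfloor$, so there are exactly $j$ marks. Each element is marked with probability $j/(w-1)$. No two marks are consecutive, because $2j\le w-1$.

We locate the new element among the $2^k-1$ unmarked elements with $k$ comparisons. One more comparison is needed only if one of its at most two neighbors in the window is marked. The cost is therefore always at most $\lceil\log_2w\rceil$, and its expectation is at most $k+2j/(w-1)$.

**The Additive Bound.** Put $v=(w+1)/2^k$. From $j\le2^k-1$ we get
$$\frac{2j}{w-1}\le\frac{2(j+1)}{w+1}=2-\frac2v.$$
The function $2-2/v-\log_2v$ is maximized at $v=2\ln2$, where it is less than $0.09$. Hence, given the shuffle, the expected cost of inserting $x_i$ is at most
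$$\log_2(w_i+1)+0.09=\log_2\frac{a_i+b_i}2+1.09 .$$
This also holds when $w_i=1$. Proposition 1 with $\lambda=1/2$ gives $\mathrm E\,C\le\log_2\ell(P)+1.09n$.

**The Tail Bound.** For $w\ge2$,
$$2^{\lceil\log_2w\rceil}\le2(w-1)\le\Big(\frac{w+1}2\Big)^2,$$
where the second inequality is equivalent to $(w-3)^2\ge0$. The outer inequality also holds for $w=1$. Thus every run satisfies
$$2^{C/2}\le\prod_{i=1}^n\frac{a_i+b_i}2 .$$
By Proposition 1, it follows that $\mathrm E\,C\le2\log_2\ell(P)$. By Markov's inequality, the product exceeds $\ell(P)/\delta$ with probability at most $\delta$. Replacing $\delta$ by $\delta/\ell(P)$ permits a union bound over all linear extensions.

**Finding the Windows.** Store the sorted list in a balanced tree with subtree sizes, so that rank queries and access by rank take $O(\log n)$ time. The formula for the number of marks lets us find an unmarked element of any given index by bisection. Each search then takes $O(\log^2n)$ time.

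For every $y\in A$, maintain the last predecessor $F(y)$ of $y$ in the current sorted list. After inserting $x$, search the graph forward from $x$. Enter a vertex $y$, and set $F(y)=x$, only if $F(y)$ is undefined or lies before $x$. This pruning is safe, since $F(y)>x$ implies $F(z)>x$ for every successor $z$ of $y$.

The value $F(y)$ changes only when the new element is the largest predecessor of $y$ seen so far. This happens at most $H_n$ times in expectation. Each change costs $O(\log n)$ time per outgoing arc of $y$. First successors are maintained symmetrically. We have now proved the following.

**Proposition 4.** *For every poset $P$ and every linear extension fixed in advance, binary insertion in random order runs in $O((n+m)\log^2n)$ expected time and satisfies*
$$\mathrm E\,C\le\min\{\,2\log_2\ell(P),\ \ \log_2\ell(P)+1.09n\,\}.$$
*For $0<\delta<1$, we have $C\le2\log_2\ell(P)+2\log_2\delta^{-1}$ with probability at least $1-\delta$. Moreover, with probability at least $1-\delta$ the shuffle guarantees $C\le4\log_2\ell(P)+2\log_2\delta^{-1}$ for all linear extensions simultaneously.*

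## 6 Hard Instances

We evaluate the bounds on two classes of posets. In both, $A=\{1,\dots,n\}$ and $L$ is the natural order.

- $\mathsf{Band}(D)$: We have $x\prec y$ if and only if $y-x>D$.
- $\mathsf{TwoChains}$: We have $x\prec y$ if and only if $y-x$ is positive and even.

**Wide Bands.** Let $D=s^2$ and $n=s^4$ with $s\to\infty$. By (6), each element with at least $D$ elements on both sides contributes $2(H_{D+1}-1)$ to the expected cost of Quicksort. Hence
$$\mathrm E\,C\ge2n\big(\ln D+\gamma-1-o(1)\big).$$

To bound $\ell(P)$, we use a partition relaxation in the manner of Talvitie et al. (2018). Cut $A$ into consecutive blocks of size $s$, and put $q=s+1$. If the indices of two blocks differ by at least $q$, then one block entirely precedes the other. Keep only the constraints between blocks whose indices agree modulo $q$.

This leaves $q$ mutually incomparable parts, each a series of antichains of size $s$. The parts can be interleaved in at most $q^n$ ways, so $\ell(P)\le q^n(s!)^{n/s}$. Stirling's formula gives $\ln\ell(P)\le n(\ln D-1+o(1))$. Consequently,
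$$\mathrm E\,C\ge2\ln\ell(P)+(2\gamma-o(1))\,n.$$

**Two Chains.** The elements incomparable with $x$ lie at odd distances $j=2r-1$, where $r_j=r$. By (6), the contribution of $x$ in each direction tends to $\sum_{r\ge1}1/(2r^2)=\pi^2/12$ as its distance from the ends grows. Thus $\mathrm E\,C=(\pi^2/6-o(1))n$, while $\ell(P)\le2^n$.

Finally, Proposition 3 applied to an antichain shows that the coefficient 2 of $\ln\ell(P)$ cannot be lowered, even with a larger term linear in $n$.

**Proposition 5.** *Neither constant in the bound $2\ln\ell(P)+2\gamma n$ of Proposition 2 can be lowered. The least $c$ such that Quicksort with look-ups satisfies $\mathrm E\,C\le c\log_2\ell(P)$ for all posets and all fixed linear extensions lies between $\pi^2/6\approx1.645$ and $2$.*

For comparison, $\mathsf{Band}(1)$ has at most $\varphi^n$ linear extensions, where $\varphi$ is the golden ratio. To certify $L$, any algorithm must compare all $n-1$ adjacent pairs. Thus no algorithm that is always correct has a factor below $1/\log_2\varphi\approx1.44$ (cf. Linial 1984).

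The class $\mathsf{TwoChains}$ also shows that look-ups must use the outcomes of the current scan. If only the constraints of $P$ are looked up, then a pair at odd distance $j$ is compared with probability $2/(j+1)$. The expected cost becomes $\Theta(n\log n)$.

## 7 Consequences for Counting

**The Telescopic Product.** Let $P_i$ be the poset known after $i$ comparisons, and let $\mu_i=\ell(P_i)/\ell(P_{i-1})$. If sorting takes $k$ comparisons, then $\ell(P)^{-1}=\prod_{i=1}^k\mu_i$. The construction of Brightwell and Winkler answers each comparison by the outcome estimated to be more probable.

Such answers depend on the shuffle, so Proposition 2 does not apply to them. In fact, on an antichain the more probable outcomes send all elements to the same side of each pivot, and our Quicksort makes $\binom n2$ comparisons.

There are two remedies. The first is to use binary insertion. Any sequence of answers ends in some linear extension, so Proposition 4 gives $k\le4\log_2\ell(P)+2\log_2\delta^{-1}$ with probability at least $1-\delta$.

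The second is to keep Quicksort, and with it the decomposition of the poset, but to answer according to one uniformly drawn linear extension. Then $\mathrm E\,k\le2\log_2\ell(P)$. Given the past, each of the two outcomes of the $i$th comparison occurs with probability equal to its value of $\mu_i$. So $1/\mu_i$ has conditional mean 2, and the factors are well balanced on average.

**A Direct Estimator.** Insert the elements in random order, choosing each slot uniformly among the $w_i$ available ones, and output $W=\prod_iw_i$. This is an estimator of the type introduced by Knuth (1975). Diaconis and Kolesnik (2019) study a random-order version for perfect matchings.

For a fixed shuffle, each linear extension is produced with probability equal to the reciprocal of its value of $W$. Hence $\mathrm E\,W=\ell(P)$. Likewise, $\mathrm E\,W^2$ is the sum, over all $L$, of the mean of $\prod_iw_i$ over shuffles. As $w_i<a_i+b_i$, Proposition 1 bounds each such mean by $2^n\ell(P)$.

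**Proposition 6.** *For every poset $P$, the insertion estimator is unbiased and satisfies $\mathrm E\,W^2\le2^n\ell(P)^2$.*

This exponential bound does not compete with the polynomial-time approximation schemes. It does separate insertion from the basic sequential estimator that repeatedly removes a uniformly chosen minimal element (see Beichl and Jensen 2019).

To see this, take a chain of $h=n/2$ elements together with $h$ isolated elements, so that $\ell(P)\le2^nh!$. The basic estimator gives weight $(h+1)^hh!$ to each of the $h!$ extensions that begin with the chain. Its relative second moment is therefore at least $(h+1)^h/4^n=2^{\Omega(n\log n)}$.

## 8 Conclusions

We have shown that randomized Quicksort adapts to any partial information once it looks up implied comparisons. For every fixed hidden order, its expected cost is at most twice the information bound. The same inequality for windows gives a near-linear-time insertion algorithm whose expected cost exceeds the information bound by at most $1.09n$. Our analysis is theoretical, and we have not measured the algorithms in practice.

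The exact worst-case factor of Quicksort remains open between $\pi^2/6$ and $2$. If two alternating chains are the worst case, then Quicksort would also beat the factor $1.71$ given by the 1/3–2/3 conjecture. It is also open whether the term $2\gamma n$ can be dropped when the hidden order is uniformly random.
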